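# Inverse Median Location Problems with Variable Coordinates: Faster Algorithms and Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the inverse 1-median problem with variable coordinates, $n$ weighted customers are to be moved, within given bounds and as cheaply as possible, so that a prescribed point is a 1-median. Let the weights be integers with sum $W$ and maximum $\Delta$. Baroughi Bonab, Burkard and Alizadeh solved the planar Chebyshev case in $O(nW^2)$ time. We improve this to $O(\min\{nW^2,\,W^{8/3},\,n+\Delta^6\})$ and give a randomized algorithm which needs $\tilde O(n\Delta^{5/2})$ time. For every fixed $d\ge2$ and every fixed norm on $\mathbb R^d$ whose unit ball is a rational polytope, we obtain the bound $O(\min\{nW^d,\,W^{d+d/(d+1)},\,n+\Delta^{3d}\})$. Under the Exponential Time Hypothesis, the exponents for the Chebyshev norm must grow linearly with $d$. If $d$ is part of the input, the Chebyshev problem is strongly $\mathcal{NP}$-hard even with unit weights, unit costs and no bounds.

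**Keywords:** Location problem, 1-median, inverse optimization, Chebyshev norm, discrepancy

## 1 Introduction

An inverse location problem asks for the cheapest change of the data which makes a given site optimal. Burkard, Pleschiutschnig and Zhang [7] studied inverse median problems in which the weights are changed, and Burkard, Galavii and Gassner [6] treated the Euclidean plane. A survey of inverse optimization was given by Heuberger [17].

Baroughi Bonab, Burkard and Alizadeh [2] changed the coordinates instead. Under the rectilinear norm their problem separates into knapsack problems. Under the Chebyshev norm the bounds prevent such a separation. For this norm they proved that the planar problem is $\mathcal{NP}$-hard and solvable in $O(nW^2)$ time [2, Theorem 5.5], which is $O(n^3)$ for unit weights. Their method uses an isometry between the two norms which does not exist for $d\ge3$. In 2025, Tour-Savadkoohi and Fathali [21] proposed an iterative method for planar problems with variable coordinates. We know of no earlier pseudo-polynomial algorithm for the Chebyshev problem with $d\ge 3$.

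Integer programming has since supplied further tools. Eisenbrand and Weismantel [13] derived proximity bounds from the Steinitz lemma. The $n$-fold algorithm of Cslovjecsek et al. [12] applies to the planar program of [2]. Its running time is almost linear in $n$ and polynomial in $\Delta$, with an exponent quadratic in the number of linking constraints. Recently Chen, Mao and Zhang [9, 10] solved integer programs with $d$ equations and bounded variables in roughly $n+\Delta^{2d}$ time, and then with a slightly smaller exponent. Their model does not contain the choice constraints, one for each customer, which arise here. Such constraints were studied by Pawlewicz [19] for a single knapsack, and by Jansen, Ohnesorge and Schumacher [18], whose combinatorial $n$-fold algorithm removes a quadratic exponent for the multiple knapsack problem.

In this paper we improve Theorem 5.5 of [2] and extend it to higher dimensions and other norms. The main step is to order the customers, without knowing an optimal solution, so that the dynamic program needs only a small range of states. He and Xu [16] used a random order for this purpose in the knapsack problem. We prove a threshold description of optimal solutions and balance the order against it.

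Section 2 gives an integer model and an $O(nW^d)$ algorithm. Section 3 describes the optimal solutions, and Section 4 contains the faster algorithms. Section 5 proves the lower bounds. Each statement is preceded by its proof.

## 2 The inverse 1-median problem under a block norm

Let $A\subset\mathbb Z^d$ be a finite set which spans $\mathbb R^d$ and satisfies $A=-A$. It defines the *block norm* $\|x\|=\max_{a\in A}a\cdot x$. Up to scaling, every norm with a rational polytope as unit ball has this form. The Chebyshev norm has $A=\{\pm e_1,\dots,\pm e_d\}$. We call the elements of $A$ *labels*.

Let $P_0=0,P_1,\dots,P_n$ be distinct points with integer weights $w_0\ge0$ and $w_1,\dots,w_n\ge1$. (Customers of weight zero can be ignored.) Put $I=\{i:w_i>0\}$. For costs $c_i\ge0$ and bounds $u_i\in[0,\infty]$ we consider

$$
\begin{aligned}
(\mathrm P)\quad\text{minimize}\quad&\sum_{i=1}^n c_i\|P_i^*-P_i\|\\
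\text{subject to}\quad&\sum_{i\in I}w_i\|P_i^*\|\le\sum_{i\in I}w_i\|P_i^*-P\|\quad\text{for all }P\in\mathbb R^d,\\
&P_0^*=0,\qquad\|P_i^*-P_i\|\le u_i\quad\text{for }i=1,\dots,n.
\end{aligned}
$$

In Sections 2–4, $d\ge2$ and $A$ are fixed, and constants may depend on them. As in [2], running times count arithmetic operations and comparisons. The notation $\tilde O$ hides powers of $\log(2\Delta)$, and $[\,\cdot\,]$ is the indicator of a condition.

### 2.1 An integer model

For $\emptyset\ne S\subseteq A$ consider the polyhedral cone
$$C(S)=\{x:a\cdot x=\|x\|\text{ for all }a\in S\}.$$
The subdifferential of the norm at $x$ is the convex hull of the labels with $a\cdot x=\|x\|$. Let $\Lambda$ be the polytope of all $\lambda=(\lambda_{ia})\ge0$ with

$$\sum_{a\in A}\lambda_{ia}=w_i\quad(i\in I),\qquad\sum_{i\in I}\sum_{a\in A}\lambda_{ia}\,a=0.\tag{1}$$

It is nonempty because $A=-A$. The sum rule for subdifferentials gives the classical condition:

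**Lemma 2.1** *(Optimality criterion) The point $P_0$ is a 1-median of the points $P_i^*$ if and only if there is $\lambda\in\Lambda$ with $P_i^*\in C(\operatorname{supp}\lambda_i)$ for all $i\in I$.*

Let $\gamma_i(S)$ be the least cost of a permitted move of $P_i$ into $C(S)$. This is a linear program of constant size, and $\gamma_0(S)=0$. If no permitted move exists, put $\gamma_i(S)=M$, where $M$ exceeds the sum of all the other values. Write $\gamma_{ia}=\gamma_i(\{a\})$. Our algorithms use only that the $\gamma_i$ are known and nondecreasing in $S$. They therefore also apply to the coordinatewise costs and bounds of [2, Section 2].

By Lemma 2.1, solving (P) amounts to minimizing $\sum_i\gamma_i(\operatorname{supp}\lambda_i)$ over $\Lambda$. A minimum of at least $M$ means that (P) is infeasible. Every $\lambda$ is a convex combination of vertices with supports inside its own, so the minimum is attained at a vertex.

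For a vertex $\lambda$ choose $b_i\in\operatorname{supp}\lambda_i$. Then
$$\sum_i\ \sum_{a\in\operatorname{supp}\lambda_i\setminus\{b_i\}}\lambda_{ia}(a-b_i)=-\sum_iw_ib_i .$$
The vectors $a-b_i$ on the left are linearly independent, since otherwise $\lambda$ could be moved in two opposite directions. Hence there are at most $d$ of them. By Cramer's rule $q\lambda$ is integral, where the constant $q$ is the least common multiple of the nonzero minors of the matrix with columns $a-b$, $a,b\in A$.

With $v(\mu_i)=\sum_a\mu_{ia}a$ and $y\in\mathbb Z^d$, we are led to

$$
\begin{aligned}
(\mathrm Q_y)\quad\text{minimize}\quad&\sum_{i\in I}\gamma_i(\operatorname{supp}\mu_i)\\
\text{subject to}\quad&\sum_{i\in I}v(\mu_i)=y,\\
&\mu_i\in\mathbb Z_{\ge0}^A,\quad\sum_a\mu_{ia}=qw_i\quad\text{for }i\in I.
\end{aligned}
$$

Point $i$ *has label* $b$ if $\operatorname{supp}\mu_i=\{b\}$, and it is *split* if it has no label. A feasible solution is *simple* if at most $d$ points are split. We have shown

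**Lemma 2.2** *Problem $(\mathrm Q_0)$ has a simple optimal solution. Any optimal solution of $(\mathrm Q_0)$ yields in $O(n)$ time an optimal solution of* (P)*, or shows that* (P) *is infeasible.*

### 2.2 A dynamic programming step

Let $f$ be a function on $\mathbb Z^d$ which is infinite outside a cube of side $L\ge\Delta$. To insert point $i$ means to compute

$$f'(x)=\min_{\mu_i}\{f(x-v(\mu_i))+\gamma_i(\operatorname{supp}\mu_i)\}.\tag{2}$$

Put $m=qw_i$ and divide $\mathbb Z_{\ge0}$ into consecutive blocks of $\lceil m/|A|^2\rceil$ integers. Choose $S\subseteq A$, a label $b\in S$, and a block $B_a$ for each $a\in S\setminus\{b\}$, such that $\sum_a\max B_a\le m$. There are $O(1)$ such choices. For each of them, any values $\mu_{ia}\in B_a$ extend, with the remainder on $b$, to an admissible vector supported in $S$.

Conversely, every admissible $\mu_i$ with support $S$ arises in this way. Take for $b$ a label of its largest entry. The blocks containing the other entries satisfy
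$$\sum_a\max B_a\le m-\mu_{ib}+|A|\cdot m/|A|^2\le m .$$

For one choice we have $v(\mu_i)=mb+\sum_{a\ne b}\mu_{ia}(a-b)$, where the $\mu_{ia}$ range over their blocks independently. The minimum of $f(x-v(\mu_i))$ is thus obtained by $|S|-1$ passes of sliding-window minima in the directions $a-b$. Each pass takes linear time on a cube of side $O(L)$. We add $\gamma_i(S)$ and minimize over the choices. Since $\gamma_i$ is nondecreasing, the result is (2).

**Lemma 2.3** *The function $f'$, together with minimizers, can be computed in $O(L^d)$ time.*

All partial sums of the $v(\mu_i)$ lie in a cube of side $O(W)$. Inserting the points one by one gives

**Proposition 2.4** *For a fixed block norm, problem* (P) *can be solved in $O(nW^d)$ time.*

## 3 The structure of optimal solutions

Fix $y_0\in qW\operatorname{conv}A$. Throughout this section, $y$ is an integer vector with $\|y-y_0\|_\infty\le\Delta^d$ for which $(\mathrm Q_y)$ has a simple solution. The main case is $y=y_0=0$. The other right-hand sides are needed in Section 4.3.

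### 3.1 Default labels and exchanges

Consider the feasible linear program
$$\min\Big\{\sum_{i,a}\gamma_{ia}x_{ia}:\ \sum_{i,a}qw_ix_{ia}\,a=y_0,\ \ \sum_ax_{ia}=1\ (i\in I),\ \ x\ge0\Big\}.$$
It is a linear multiple-choice knapsack problem with $d$ linking equations. For fixed $d$, Zemel's algorithm [22] finds optimal multipliers $\pi\in\mathbb R^d$ of these equations in $O(n)$ time. Let $A_i$ be the set of labels minimizing $\gamma_{ia}-qw_i\pi\cdot a$. By complementary slackness, some feasible $x$ uses for each $i$ only labels in $A_i$.

Group the points with equal $A_i$. A linear system of constant size then gives the weight which each group should put on each of its labels. Assign the points of a group consecutively to these labels, meeting each amount up to an error of $\Delta$. In $O(n)$ time we obtain *default labels* $a_i\in A_i$ with

$$\Big\|\sum_iqw_ia_i-y_0\Big\|_\infty=O(\Delta),\qquad\gamma_{ib}-\gamma_{ia_i}\ge qw_i\,\pi\cdot(b-a_i)\quad(b\in A).\tag{3}$$

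A point is *changed* in a solution if it does not have its default label. We put
$$\delta_i=v(\mu_i)-qw_ia_i,\qquad z=y-\sum_iqw_ia_i .$$
Then $\|\delta_i\|_\infty=O(\Delta)$ and $\sum_i\delta_i=z$.

To break ties, number the labels by distinct integers $\nu(a)$ and define
$$\Gamma_{ib}=\big(\gamma_{ib},\ [b\ne a_i],\ i\,w_i\,\nu(b)\big),\qquad\rho_{ab}(i)=(\Gamma_{ib}-\Gamma_{ia})/w_i .$$
For $a\ne b$ the vectors $\rho_{ab}(i)$ are distinct. Let $\prec_{ab}$ order the points by lexicographically increasing $\rho_{ab}(i)$.

Suppose that a cheapest simple solution changes only points of a set $J\subseteq I$. Keep the vectors of its split points. Choose the labels $b_i$ of the other points of $J$, subject to feasibility, so that $\sum\Gamma_{ib_i}$ is lexicographically minimal. The result is again a cheapest simple solution, and we call it *$J$-canonical*.

Two exchanges are impossible in such a solution. First, suppose that a nonempty set of changed unsplit points has $\sum\delta_i=0$. Resetting them preserves feasibility, does not raise the cost by (3), and lowers the second component. Second, let $U,V\subseteq J$ be nonempty sets of equal total weight, with labels $a$ and $b$ respectively. Exchanging their labels preserves feasibility and adds
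$$\sum_{i\in U}w_i\rho_{ab}(i)-\sum_{i\in V}w_i\rho_{ab}(i)$$
to the sum. This vector is lexicographically negative if all of $U$ precedes all of $V$. Hence

**Lemma 3.1** *A $J$-canonical solution has the following properties.*

*i) No nonempty set of changed unsplit points has $\sum\delta_i=0$.*

*ii) Let $a\neq b$. If nonempty sets $U,V\subseteq J$ have labels $a$ and $b$, and $U$ precedes $V$ in $\prec_{ab}$, then their total weights differ.*

### 3.2 Reducing the number of points

We adapt the proximity argument of [13] and the selection of cheapest items of each weight, as used for example in [20]. The Steinitz lemma [14] states that vectors in $\mathbb R^d$ of norm at most $R$ and with sum zero can be ordered so that all partial sums have norm at most $dR$.

Take an $I$-canonical solution. The $\delta_i$ of its changed unsplit points have a sum $z'$ with $\|z'\|_\infty=O(\Delta^d)$. Let $t_{ab}$ be the total weight of those with default $a$ and label $b$. Choose real numbers $0\le s_{ab}\le t_{ab}$ with $q\sum s_{ab}(b-a)=z'$ and with $\sum s_{ab}$ minimal.

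By minimality, no nontrivial nonnegative combination of the vectors $b-a$ with $s_{ab}>0$ vanishes. Gordan's theorem gives a vector $p$ with $p\cdot(b-a)\ge1$ for all these pairs. There are only $O(1)$ possible supports of $s$, so we may take $\|p\|_1=O(1)$. Therefore
$$\sum s_{ab}\le p\cdot z'/q=O(\Delta^d).$$

For each pair $(a,b)$ set aside a maximal set of its points of total weight at most $s_{ab}$. This weight differs from $s_{ab}$ by less than $\Delta$. In all, $O(\Delta^d)$ points are set aside, and the remaining $\delta_i$ have a sum of norm $O(\Delta)$. Subtract their mean and apply the Steinitz lemma. In the resulting order their partial sums are integer points of norm $O(\Delta)$, and they are distinct by Lemma 3.1 i). Thus at most $\kappa=O(\Delta^d)$ points are changed, where $\kappa$ does not depend on $y$.

We also need the fact that two lists of $\Delta$ integers from $\{1,\dots,\Delta\}$ have nonempty sublists with equal sums. To see this, let the total of the first list be at most that of the second. For each of the $\Delta+1$ prefix sums of the first list take the least prefix sum of the second which is not smaller. The differences lie in $\{0,\dots,\Delta-1\}$, so two of them coincide.

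For every pair $a\ne b$ select the first $\kappa+\Delta$ points with default $a$ in $\prec_{ab}$. (Here and below, all candidates are selected if there are too few.) Let $F$ be the set of selected points. If some point with default $a$ lies outside $F$, then at least $\Delta$ of the points selected for $(a,b)$ are unchanged. By Lemma 3.1 ii), fewer than $\Delta$ points outside $F$ have default $a$ and label $b$. So at most $\kappa'=|A|^2\Delta+d$ points outside $F$ are changed.

Next, for every weight $w$, label $a$ and set $S$, consider the points outside $F$ with weight $w$ and default $a$. Select $\kappa'$ of them with the smallest values $\gamma_i(S)-\gamma_{ia}$. Let $J$ consist of $F$ and these points. Then $|J|=O(\Delta^d+\Delta^2)=O(\Delta^d)$.

Suppose that a point $i\notin J$ is changed and has support $S$. One of the $\kappa'$ points selected for $(w_i,a_i,S)$, say $j$, is unchanged. Exchanging $\mu_i$ and $\mu_j$ keeps the solution simple, does not raise its cost, and preserves the number of changed points outside $F$. We repeat this until all changed points lie in $J$. With bucket sorting by weight and linear-time selection we obtain

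**Lemma 3.2** *In $O(n+\Delta)$ time one can find a set $J$ of $O(\Delta^d)$ points, independent of $y$, such that $(\mathrm Q_y)$ has a $J$-canonical solution.*

### 3.3 A threshold description

Fix this set $J$ and a $J$-canonical solution, and restrict all orders to $J$. An *orthant* is an intersection of final segments of the orders $\prec_{ab}$.

Let $w$ be a weight. By Lemma 3.1 ii), applied to single points, some final segment of $\prec_{ab}$ contains all points of weight $w$ with label $a$ and none of weight $w$ with label $b$. Intersecting over $b\ne a$ gives an orthant $O_a^w$. An unsplit point of weight $w$ has label $a$ exactly if it lies in $O_a^w$.

For most weights one common orthant will do. Conlon, Fox and Pham [11, Corollary 1.10] proved that, for an absolute constant $C$, any two subsets of $\{1,\dots,\Delta\}$ of size $h=\lfloor C\sqrt\Delta\rfloor+1$ have a common nonzero subset sum. Additive results of this kind were applied to knapsack proximity by Chen, Lian, Mao and Zhang [8].

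Take the shortest initial segment of $\prec_{ab}$ in which the points with label $a$ have $h$ distinct weights, or all of $J$ if there is no such segment. Let $T_{ab}$ be its complement. The points with label $a$ outside $T_{ab}$ have at most $h$ distinct weights. By Lemma 3.1 ii), the points with label $b$ inside $T_{ab}$ have fewer than $h$ distinct weights. Let $R$ collect these weights over all pairs, so that $|R|=O(\sqrt\Delta)$. An unsplit point with weight outside $R$ has label $a$ exactly if it lies in $O_a=\bigcap_{b\ne a}T_{ab}$. Every unsplit $i\in J$ therefore satisfies

$$\delta_i=q\sum_{a\in A}\Big(w_i[i\in O_a]-w_i[a_i=a]+\sum_{w\in R}w\,[w_i=w]\big([i\in O_a^w]-[i\in O_a]\big)\Big)\,a.\tag{4}$$

We do not know $R$ or these orthants. However, the dyadic decomposition of geometric discrepancy theory [3] expresses (4) through a matrix which we do know. Put $N=|J|$, $\ell=\lceil\log_2N\rceil+1$ and $k=|A|(|A|-1)$. Number the positions in each of the $k$ orders from $0$. A *box* prescribes for each order a dyadic subinterval of $[0,2^{\ell-1})$, and consists of the points whose positions lie in these intervals. Each point lies in $\ell^k$ boxes, and each orthant is a disjoint union of at most $\ell^k$ boxes.

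Let $H$ be the matrix with columns $i\in J$ and rows
$$\frac{w_i}{\Delta}[i\in B],\qquad[w_i=w][i\in B],\qquad\frac{w_i}{\Delta}[a_i=a],$$
for all boxes $B$, weights $w$ and labels $a$. Zero rows are omitted. The entries lie in $[0,1]$, and every column has at most $t=2\ell^k+1$ nonzero entries. Thus $H$ can be built in $\tilde O(N)$ time. Since single points are boxes, every unit vector is a row of $H$.

In one coordinate of (4), the first two terms use $\tilde O(1)$ rows with coefficients $O(\Delta)$. Each $w\in R$ uses $\tilde O(1)$ rows of its own, with coefficients $O(w)$. At each of the at most $d$ split points both sides of (4) are $O(\Delta)$, and one unit row corrects the difference.

Let $\sigma^2$ be the sum of the squares of the $\lceil\sqrt\Delta\,\rceil$ largest distinct weights, or of all distinct weights if there are fewer. Then

$$\Delta^2\le\sigma^2\le\min\{2\Delta^{5/2},\,\Delta W\},\tag{5}$$

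and $\sum_{w\in R}w^2=O(\sigma^2)$. This proves

**Lemma 3.3** *For a $J$-canonical solution, each of the $d$ coordinates of $(\delta_i)_{i\in J}$ has the form $\xi^{\mathsf T}H$ with $\|\xi\|_1=\tilde O(\Delta^{3/2})$ and $\|\xi\|_2=\tilde O(\sigma)$. The matrix $H$ depends neither on $y$ nor on the solution.*

## 4 The inverse 1-median problem in fixed dimension

### 4.1 Balanced orders

We order $J$ by repeated halving. Given $G\subseteq J$ with $|G|\ge2$, pair its points arbitrarily, leaving at most one single. Let $h_1,\dots,h_m$ be the differences of the paired columns of $H$, together with the column of the single point if there is one. Each $h_j$ has at most $2t$ nonzero entries, all in $[-1,1]$.

Signs $\varepsilon_j\in\{\pm1\}$ divide $G$ into sets $G^+$ and $G^-$, according to the sign with which a column occurs in $\sum\varepsilon_jh_j$. Both sets have at most $\lceil|G|/2\rceil$ points. We place $G^+$ before $G^-$ and continue recursively. The depth is less than $\ell$.

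Write $\delta(G)=\sum_{i\in G}\delta_i$. By Lemma 3.3, each coordinate of $\delta(G^+)-\delta(G^-)$ equals $\xi\cdot\sum\varepsilon_jh_j$. Suppose that all these numbers have absolute value at most $E$. By induction, a set at depth $r$ satisfies $\|\delta(G)\|_\infty\le2^{-r}\|z\|_\infty+E$. A proper initial segment of the final order is a disjoint union of such sets, of distinct positive depths. Hence every initial segment $G$ satisfies

$$\|\delta(G)\|_\infty\le\|z\|_\infty+\ell E.\tag{6}$$

We choose the signs by two known methods, and include the short arguments for the bounds we need.

*Deterministic signs* (Beck and Fiala [4]). Start with $x=0\in[-1,1]^m$, and call $j$ free while $|x_j|<1$. If $m'$ indices are free, fewer than $m'/2$ rows have more than $4t$ nonzero entries in free columns. Hold these rows of $\sum x_jh_j$ and the nonfree coordinates fixed, and move $x$ to a vertex of the resulting section of the cube. Gaussian elimination does this in $O(m'^3)$ operations, and fewer than $m'/2$ indices stay free. Repeat until $x$ is a sign vector.

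A row remains zero until it has at most $4t$ free entries, and afterwards it changes by at most $8t$ in total. So (6) holds with $E=8t\max\|\xi\|_1=\tilde O(\Delta^{3/2})$. Summing over the phases and the recursion gives $O(N^3)$ time.

*Random signs* (Alweiss, Liu and Sawhney [1]). Let $g_j=h_j/\sqrt{2t}$, so that $\|g_j\|_2\le1$. Fix $\eta\ge1$ and put $s_0=0$. In step $j$ let $p_j=s_{j-1}\cdot g_j/\eta$. If $|p_j|\le1$, draw $\varepsilon_j\in\{\pm1\}$ with mean $-p_j$. Otherwise the method fails, and for the analysis we continue with $\varepsilon_j=-p_j$. Put $s_j=s_{j-1}+\varepsilon_jg_j$.

We claim that $\mathbb E\exp(\zeta\cdot s_j)\le\exp(\eta\|\zeta\|_2^2/2)$ for every fixed vector $\zeta$. With $\tau=\zeta\cdot g_j$ and $\zeta'=\zeta-\tau g_j/\eta$ we have
$$\zeta\cdot s_j=\zeta'\cdot s_{j-1}+(\varepsilon_j+p_j)\tau,\qquad\eta\|\zeta'\|_2^2\le\eta\|\zeta\|_2^2-\tau^2 .$$
By Hoeffding's lemma, the conditional mean of $\exp((\varepsilon_j+p_j)\tau)$ is at most $\exp(\tau^2/2)$. The claim follows by induction, and it gives
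$$\Pr\big(|\zeta\cdot s_j|>\eta\|\zeta\|_2\big)\le2e^{-\eta/2}.$$

Fix one canonical solution in advance. For each set $G$, conditionally on the earlier choices, apply this bound to $\zeta=g_{j+1}$ in every step and to the $d$ vectors $\xi$ at the end. There are at most $(\ell+d)N$ events. For a suitable $\eta=O(\log 2N)$, none of them occurs with probability at least $2/3$. In that case no step fails, and (6) holds with $E=\eta\sqrt{2t}\max\|\xi\|_2=\tilde O(\sigma)$. We conclude

**Lemma 4.1** *i) In $O(N^3)$ time one can order $J$ so that, for every $y$ as in Section 3 and every $J$-canonical solution, all partial sums of the $\delta_i$ have maximum norm at most $\|z\|_\infty+\tilde O(\Delta^{3/2})$.*

*ii) A randomized method running in $\tilde O(N)$ time achieves the bound $\|z\|_\infty+\tilde O(\sigma)$, for any one fixed $J$-canonical solution, with probability at least $2/3$.*

### 4.2 The case of small weights

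An algorithm *settles* $y$ if, whenever $(\mathrm Q_y)$ has a simple solution, it finds a feasible solution which costs no more than any simple one. Solutions are stored by back pointers. By Lemma 2.2, settling $y=0$ solves (P).

---

**Algorithm 1** Settles all $y\in\mathbb Z^d$ with $\|y-y_0\|_\infty\le r$, where $y_0\in qW\operatorname{conv}A$ and $0\le r\le\Delta^d$.

1. Compute the values $\gamma_i(S)$ and the default labels.
2. Compute the set $J$ of Lemma 3.2, and give all other points their default labels.
3. Order $J$ by Lemma 4.1 i). Let $L=r+\tilde O(\Delta^{3/2})$, $L\ge\Delta$, be the resulting bound on the partial sums.
4. Start with the table which is $0$ at the origin and infinite elsewhere. Insert the points of $J$ in this order by (2), with $\delta_i$ in place of $v(\mu_i)$. After each insertion keep only the entries in $[-L,L]^d$.
5. For each $y$ read the entry at $z=y-\sum_iqw_ia_i$ and add the cost of the points outside $J$.

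---

Every finite entry comes from an actual choice of the $\mu_i$, and the partial sums of a $J$-canonical solution are never discarded. So the algorithm is correct. Step 3 takes $O(\Delta^{3d})$ time. By Lemma 2.3, Step 4 takes $O(NL^d)=O(\Delta^dr^d)+\tilde O(\Delta^{5d/2})$ time.

**Proposition 4.2** *Algorithm 1 runs in $O(n+\Delta^{3d}+\Delta^dr^d)$ time.*

Now take $y_0=0$ and $r=0$. If Lemma 4.1 ii) is used in Step 3, then $L=\tilde O(\sigma)$ suffices with probability at least $2/3$. Since $N=O(\min\{n,\Delta^d\})$, inequality (5) yields

**Theorem 4.3** *Fix $d\ge2$ and a block norm on $\mathbb R^d$. For integer weights with maximum $\Delta$, the inverse 1-median problem with variable coordinates can be solved deterministically in $O(n+\Delta^{3d})$ time. A randomized algorithm solves it with probability at least $2/3$ in time*
$$O(n)+\tilde O\big(\min\{n,\Delta^d\}\,\sigma^d\big).$$
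*This is at most $\tilde O(n\Delta^{5d/4})$ and at most $O(n)+\tilde O(\Delta^{9d/4})$.*

In particular, bounded weights take linear time in every fixed dimension. For unit weights in the plane this can also be deduced from [22], because the program of [2] is then totally unimodular.

### 4.3 The case of arbitrary weights

A few heavy points can make $\Delta$ as large as $W$. We therefore put $\theta=\lceil W^{1/(d+1)}\rceil$ and call a point *light* if its weight is at most $\theta$. Let $W'$ be the total weight of the light points. The proof of Proposition 4.2 uses $\Delta$ only as an upper bound on the weights, so it applies to the light points with $\theta$ in place of $\Delta$.

Cover $qW'\operatorname{conv}A$ by $O((W/\theta^d)^d)$ cubes of side $\theta^d$. In each cube which meets this polytope, choose a point $y_0$ of the intersection and run Algorithm 1 on the light points with $r=\theta^d$. This settles all right-hand sides for the light points. Since $3d\le d+d^2$ and $n\le W$, the total time is
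$$O\big((W/\theta^d)^d\,(n+\theta^{d+d^2})\big)=O(\theta^dW^d).$$

Store the resulting costs in one table on a cube of side $O(W)$, and insert the remaining points by Lemma 2.3. There are at most $W/\theta\le\theta^d$ of them, so this also takes $O(\theta^dW^d)$ time.

A simple optimal solution of $(\mathrm Q_0)$ restricts to a simple solution for the light points. Hence the final entry at $0$ is optimal. A solution is recovered by backtracking and by running Algorithm 1 again on one cube. Together with Proposition 2.4 and Theorem 4.3 this gives our main result.

**Theorem 4.4** *Fix $d\ge2$ and a block norm on $\mathbb R^d$. For integer weights with sum $W$ and maximum $\Delta$, the inverse 1-median problem with variable coordinates can be solved deterministically in time*
$$O\big(\min\{nW^d,\ W^{d+d/(d+1)},\ n+\Delta^{3d}\}\big).$$
*For the Chebyshev norm in the plane this is $O(\min\{nW^2,\,W^{8/3},\,n+\Delta^6\})$.*

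## 5 The inverse 1-median problem under the Chebyshev norm in variable dimension

In this section $\|\cdot\|$ is the Chebyshev norm, $c_i=w_i$ and $u_i=\infty$.

If $x\in C(S)$ and $a\in S$, then
$$\|P_i\|-\|x-P_i\|\le\|x\|=a\cdot x\le a\cdot P_i+\|x-P_i\|.$$
Consequently

$$\gamma_i(S)\ge w_ir,\qquad\text{where }r=\tfrac12\max_{a\in S}\big(\|P_i\|-a\cdot P_i\big).\tag{7}$$

Equality holds if $S$ contains no two opposite labels. Indeed, put $s=\|P_i\|-r\ge0$. Define $x$ by $a\cdot x=s$ for $a\in S$ and by truncating the other coordinates of $P_i$ to $[-s,s]$. Then $x\in C(S)$ and $\|x-P_i\|\le r$.

Both reductions use the following construction. Let $Z$ be a nonnegative integer vector with a unique largest coordinate $Z_j>0$, and put $S_0=\{-e_j\}$. For $i\ge1$ let $S_i$ be a nonempty set without opposite labels, and put
$$P_i=Z+(\|Z\|+i)\sum_{a\in S_i}a .$$
The points $P_0=0,P_1,\dots,P_n$ have different distances from $Z$, so they are distinct. For every $i\ge0$, the labels with $a\cdot(P_i-Z)=\|P_i-Z\|$ are exactly those in $S_i$. For $\lambda\in\Lambda$, (7) and (1) give

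$$
\begin{aligned}
2\sum_i\gamma_i(\operatorname{supp}\lambda_i)&\ge\sum_{i,a}\lambda_{ia}\big(\|P_i\|-a\cdot P_i\big)=\sum_iw_i\|P_i\|-\sum_{i,a}\lambda_{ia}\,a\cdot(P_i-Z)\\
&\ge\sum_iw_i\big(\|P_i\|-\|P_i-Z\|\big)=:2\beta .
\end{aligned}
$$

The second inequality is weak duality for the 1-median problem; compare Hatzl and Karrenbauer [15]. It is tight exactly if $\operatorname{supp}\lambda_i\subseteq S_i$ for all $i$. In that case (7) is tight, and $a\cdot P_i=\|P_i-Z\|+a\cdot Z$ on the support of $\lambda_i$. The first inequality is then tight exactly if $a\cdot Z$ is constant on each support. Thus

**Lemma 5.1** *The constructed instance has a solution of cost at most $\beta$ if and only if there is $\lambda\in\Lambda$ such that, for every $i$, $\operatorname{supp}\lambda_i\subseteq S_i$ and $a\cdot Z$ is constant on $\operatorname{supp}\lambda_i$.*

### 5.1 The weighted case

Bringmann, Dürr and Węgrzycki [5, Theorem 1.1] proved that, under the Exponential Time Hypothesis (ETH), bin packing with $m$ items and $d$ bins of capacity $T$ cannot be solved in $2^{o(m)}T^{o(d)}$ time.

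Take an instance whose total size is at most $dT$, and add unit items until it equals $dT$. Let $Z=(1,2,\dots,d)$. Each item becomes a point with its size as weight and with the set $\{e_1,\dots,e_d\}$. Bin $j$ becomes a point of weight $T$ with the set $\{-e_j\}$, and $P_0$ serves as bin $d$.

The coordinates of $Z$ are distinct, so the condition of Lemma 5.1 forbids splitting an item. Equation (1) says that every bin receives exactly $T$. As $n,\Delta\le W=2dT$, we obtain

**Theorem 5.2** *Under ETH, the Chebyshev problem in $\mathbb R^d$ cannot be solved in $n^{O(1)}W^{o(d)}$ time, and hence not in $n^{O(1)}\Delta^{o(d)}$ time. This holds even without bounds. The exponent of $n$ is here independent of $d$.*

### 5.2 The unit weight case

We reduce from 3-SAT. Let the formula have variables $x_1,\dots,x_p$ and $m\ge1$ clauses, each with three distinct literals. We use three kinds of coordinates:

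- $(l,k)$ for each literal $l$ and $1\le k\le m+1$, where $Z$ is $0$;
- $K_1,\dots,K_m$, where $Z$ is $1$;
- one coordinate $D$, where $Z$ is $2$.

We identify a coordinate with its unit vector. All points have weight one, and their sets $S_i$ are as follows.

| Point | Range | Set |
|---|---|---|
| link | all $l$, and $k\le m$ | $\{(l,k),\,(l,k+1),\,D\}$ |
| connector | $1\le j<p$ | $\{(x_j,m+1),\,(\bar x_j,m+1),\,(x_{j+1},1),\,(\bar x_{j+1},1)\}$ |
| closing point | one | $\{(x_1,1),\,(\bar x_1,1),\,-(x_p,m+1),\,-(\bar x_p,m+1)\}$ |
| clause point | $l$ in clause $k$ | $\{K_k,\,(l,k)\}$ |
| filler | all $l$, and $k\le m+1$ | $\{(l,k),\,D\}$ |

In addition there are *demand points*: one with the set $\{-(l,k)\}$ for each $(l,k)$, two with $\{-K_k\}$ for each $k$, and $2pm+p+m-1$ with $\{-D\}$. One of the last is $P_0$. The number of demand points equals the total number of links, connectors, clause points and fillers.

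Suppose that $\lambda$ satisfies the condition of Lemma 5.1. Adding all coordinates in (1) shows that the closing point puts a total of $1/2$ on its positive labels. By the choice of $Z$, clause points and fillers are unsplit, and a split link does not use $D$. In particular, the contributions of a link to $(l,k)$ and $(l,k+1)$ add up to $0$ or $1$.

Let $\alpha_l\in\mathbb R/\mathbb Z$ be the contribution to $(l,1)$ from the connector or closing point containing it. The equations of $(l,1),\dots,(l,m)$ show successively that, modulo 1, the $k$th link of $l$ gives $-\alpha_l$ to $(l,k)$ and $\alpha_l$ to $(l,k+1)$. For $j<p$, connector $j$ therefore gives $-\alpha_l$ to $(l,m+1)$ for both literals $l$ of $x_j$. Its four contributions add up to 1. By induction on $j$,
$$\alpha_{x_j}+\alpha_{\bar x_j}\equiv\tfrac12\pmod1\qquad\text{for }j=1,\dots,p .$$

For each variable choose a literal with $\alpha_l\ne0$ and make it false. For a false literal $l$ and $k\le m$, a link gives a positive amount to $(l,k)$. The positive contributions to this coordinate add up to 1, so no clause point uses it. Exactly two of the three points of clause $k$ use $K_k$. The third one therefore belongs to a true literal, and the formula is satisfied.

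Conversely, take a satisfying assignment. Each connector, the closing point, and each link of a false literal puts $1/2$ on each of its two labels belonging to false literals. The links of true literals use $D$. In each clause, the point of one true literal $l$ uses $(l,k)$, and the other two use $K_k$.

Each coordinate $(l,k)$ has now received $0$ or $1$. Its filler uses $(l,k)$ in the first case and $D$ in the second. With the demand points, (1) holds in all coordinates other than $D$. The sum of all coordinates is zero, so it also holds in $D$. All labels used by split points have $a\cdot Z=0$. Hence the condition of Lemma 5.1 is met.

The points have integer coordinates of size $O(n)$, and $n,d=O(pm)$. This proves

**Theorem 5.3** *If the dimension is part of the input, the inverse 1-median problem with variable coordinates under the Chebyshev norm is strongly $\mathcal{NP}$-hard, even with unit weights, unit costs and no bounds.*

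The corresponding rectilinear problem is solvable in $O(dn)$ time [2, Theorem 3.8].

## 6 Conclusions

For integer weights, the $O(nW^2)$ bound for the planar Chebyshev problem has been improved to $O(\min\{nW^2,W^{8/3},n+\Delta^6\})$, and the algorithms extend to every fixed block norm in fixed dimension. Bounded weights then take linear time. Unless $\mathcal P=\mathcal{NP}$, there is no polynomial algorithm for the Chebyshev norm in variable dimension, even for unit weights.

We do not improve on $O(nW^2)$ when $n\le W^{2/3}$ and some weight is of order $W$. Theorem 5.2 determines the exponents only up to a constant factor. We leave open whether the planar problem can be solved in $\tilde O(n\Delta^2)$ time, and whether the exponents of [9, 10] can be attained in the presence of the choice constraints.

## References

[1] Alweiss, R., Y.P. Liu, M. Sawhney, Discrepancy minimization via a self-balancing walk. *Proceedings of STOC*, 2021.

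[2] Baroughi Bonab, F., R.E. Burkard, B. Alizadeh, Inverse median location problems with variable coordinates. *Central European Journal of Operations Research* **18**, 2010, 365-381. Statement numbers refer to the Graz report of April 2009.

[3] Beck, J., Balanced two-colorings of finite sets in the square I. *Combinatorica* **1**, 1981, 327-335.

[4] Beck, J., T. Fiala, "Integer-making" theorems. *Discrete Applied Mathematics* **3**, 1981, 1-8.

[5] Bringmann, K., A. Dürr, K. Węgrzycki, Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999, 2026.

[6] Burkard, R.E., M. Galavii, E. Gassner, The inverse Fermat-Weber problem. *European Journal of Operational Research* **206**, 2010, 11-17.

[7] Burkard, R.E., C. Pleschiutschnig, J. Zhang, Inverse median problems. *Discrete Optimization* **1**, 2004, 23-39.

[8] Chen, L., J. Lian, Y. Mao, G. Zhang, Faster algorithms for bounded knapsack and bounded subset sum via fine-grained proximity results. *Proceedings of SODA*, 2024.

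[9] Chen, L., Y. Mao, G. Zhang, Bounded integer programming in almost $N^{2d}$ time. arXiv:2610.25955, 2026.

[10] Chen, L., Y. Mao, G. Zhang, Bounded integer programming via min-plus convolution. arXiv:2611.24386, 2026.

[11] Conlon, D., J. Fox, H.T. Pham, Subset sums, completeness and colorings. arXiv:2104.14766, 2021.

[12] Cslovjecsek, J., F. Eisenbrand, C. Hunkenschröder, L. Rohwedder, R. Weismantel, Block-structured integer and linear programming in strongly polynomial and near linear time. *Proceedings of SODA*, 2021.

[13] Eisenbrand, F., R. Weismantel, Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms* **16**, 2020.

[14] Grinberg, V.S., S.V. Sevast'yanov, Value of the Steinitz constant. *Functional Analysis and Its Applications* **14**, 1980, 125-126.

[15] Hatzl, J., A. Karrenbauer, A combinatorial algorithm for the 1-median problem in $\mathbb R^d$ with the Chebyshev norm. *Operations Research Letters* **38**, 2010.

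[16] He, Q., Z. Xu, Simple and faster algorithms for knapsack. *Proceedings of SOSA*, 2024.

[17] Heuberger, C., Inverse combinatorial optimization: a survey on problems, methods, and results. *Journal of Combinatorial Optimization* **8**, 2004, 329-361.

[18] Jansen, K., F. Ohnesorge, B. Schumacher, Canonical truncation for mixed-integer and combinatorial $n$-fold optimization. arXiv:2611.16820, 2026.

[19] Pawlewicz, J., Multiple-choice knapsack with small items. arXiv:2611.15780, 2026.

[20] Polak, A., L. Rohwedder, K. Węgrzycki, Knapsack and subset sum with small items. *Proceedings of ICALP*, 2021.

[21] Tour-Savadkoohi, N., J. Fathali, Inverse single facility location problem in the plane with variable coordinates. arXiv:2503.07016, 2025.

[22] Zemel, E., An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems. *Information Processing Letters* **18**, 1984, 123-128.
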